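# The exact learning rates of Gaussian support vector machines under random label noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known learning rates for support vector machines (SVMs) with Gaussian RBF kernels are upper bounds, and it has been unclear how much they say about the algorithm itself. In this work we determine the classification error of the optimally tuned hinge loss SVM, up to logarithmic factors, for uniform inputs in dimension $d\ge3$, a smooth decision boundary, and randomly flipped labels. Without noise the error is almost $n^{-1}$. Symmetric noise of any positive level turns it into $n^{-2/(d+2)}$, and asymmetric noise into $n^{-1/d}$. The lower bounds hold for each single distribution, and simultaneously for all regularization parameters of at least polynomial size and all kernel length scales below a polylogarithmic threshold. For a dense set of boundaries they hold for all length scales. In particular, under noise the SVM gains at most a logarithmic factor over the Parzen window rule.

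**Index Terms:** Learning Theory, Support Vector Machines, Gaussian RBF Kernels, Label Noise, Lower Bounds

## 1 Introduction

The SVM with hinge loss and Gaussian RBF kernel is one of the standard methods for classification. Its analysis rests on the structure of the Gaussian reproducing kernel Hilbert spaces (RKHSs), which was worked out by Steinwart, Hush and Scovel [1]. They observed that the hinge risk has no minimizer in these spaces once the labels are noisy on an open set, and that this limits the available proof techniques. They also left open whether the known bounds on the approximation error are sharp. Behind both points lies the question of how fast the SVM really learns. The hinge risk cannot decide this question, since a function with a large hinge risk may have the correct sign everywhere.

The aim of this paper is to answer the question for smooth decision boundaries with randomly flipped labels. For these distributions the analysis of [2] and [3, Sec. 8.3] gives the rate $n^{-1/(d+1)+o(1)}$, with or without noise. Further upper bounds can be found in [4], [5] and [6], and it is shown in [7] that the bounds of [2] are preserved under label noise. We prove that the true rates are not preserved. An arbitrarily small amount of noise replaces an almost parametric rate by one that suffers from the curse of dimensionality. This loss is caused by the algorithm, since empirical risk minimization over smooth sets achieves $n^{-1+o(1)}$ at every noise level [8].

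The negative results we are aware of concern the approximation error for a fixed width [9], [1], or convex surrogate losses over linear classes [10]. Scaling arguments for noise-free problems and non-smooth kernels are given in [11]. We do not know of an earlier result that identifies the classification rate of the optimally tuned Gaussian SVM on individual noisy distributions.

Section 2 fixes the model and recalls what we need from [1]. Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

Let $k_\sigma(x,x'):=\exp(-\sigma^2|x-x'|^2)$, and let $H_\sigma$ be its RKHS on $\mathbb R^d$, with norm $\|\cdot\|_\sigma$. We write $|U|$ for the volume of a set and $\mathbb B(x,t)$ for the open ball. We also put $\chi_B:=2\cdot\mathbf 1_B-1$.

**Theorem 2.1** ([1, Thm. 3.4, Cor. 3.13, Cor. 3.14])

*i) The entire functions $g$ on $\mathbb C^d$ for which*
$$(2/\pi)^d\int |g(x+iy)|^2e^{-4|y|^2}\,dx\,dy$$
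*is finite form, with this squared norm, the RKHS of the kernel $\exp(-\sum_j(z_j-\bar z_j')^2)$.*

*ii) Convolution with $(2\sigma)^{d/2}\pi^{-d/4}e^{-2\sigma^2|\cdot|^2}$ is an isometric isomorphism from $L_2(\mathbb R^d)$ onto $H_\sigma$.*

*iii) For $\sigma'\le\sigma$ the inclusion $H_{\sigma'}\to H_\sigma$ has norm at most $(\sigma/\sigma')^{d/2}$.*

By Young's inequality, part *ii)* implies
$$\|f\|_\sigma^2\ge \pi^{-d/2}\sigma^d\int_{\mathbb R^d}f^2 .\tag{1}$$

We consider the following distributions.

**Definition 2.2** Let $d\ge3$ and $X:=[0,1]^d$. Let $A$ be a non-empty open set with $C^\infty$ boundary $\Gamma$ and $\bar A\subset(0,1)^d$, and let $\varepsilon_+,\varepsilon_-\in[0,1/2)$. Under $P$ the input $x$ is uniform on $X$. Its label is $\chi_A(x)$, flipped with probability $\varepsilon_+$ if $x\in A$ and with probability $\varepsilon_-$ otherwise.

We denote the excess classification risk of $\operatorname{sign}f$ by $\mathcal E(f)$, where $\operatorname{sign}0:=1$. Up to constant factors it is the volume of $\{x\in X:\operatorname{sign}f(x)\neq\chi_A(x)\}$.

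Let $L(y,t):=\max\{0,1-yt\}$. Given a sample $D\sim P^n$, the SVM solution $f_{D,\lambda,\sigma}$ minimizes
$$\lambda\|f\|_\sigma^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i))$$
over $H_\sigma$. As in [1], there is no offset. The optimality conditions (see [3, Ch. 5]) say that the solution $f$ satisfies
$$f=\frac1{2\lambda n}\sum_i\alpha_iy_ik_\sigma(\cdot,x_i),\qquad \alpha_i\in[0,1],\qquad \alpha_i=\begin{cases}1&\text{if }y_if(x_i)<1,\\0&\text{if }y_if(x_i)>1.\end{cases}\tag{2}$$
For $\lambda\ge1$ we have $|f|\le1/2$, so all $\alpha_i$ equal $1$. The SVM is then the *Parzen window rule* $\operatorname{sign}\sum_iy_ik_\sigma(\cdot,x_i)$.

## 3 Results

The error of the SVM is governed by the function
$$r_n(\sigma):=\frac{|\varepsilon_+-\varepsilon_-|}{s}+\frac1{s^2}+\sqrt{\frac{s^{d-2}}{n}},\qquad s:=\min\{\sigma,n^{1/d}\}.$$
Our main result is the following lower bound.

**Theorem 3.1** *There is a constant $C$, depending only on $d$, with the following property. Let $P$ be as in Definition 2.2 with $\varepsilon_+,\varepsilon_->0$, and let $K\ge1$. Then for all sufficiently large $n$, with probability at least $1-1/n$,*
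$$\mathcal E(f_{D,\lambda,\sigma})\ \ge\ (\log n)^{-C}\,r_n(\sigma)\qquad\text{for all }\lambda\ge n^{-K}\text{ and all }\sigma\ge(\log n)^C .$$

The bound holds for all these parameters at once. It therefore covers cross validation, and even an oracle that knows $P$. The Parzen window rule attains it:

**Proposition 3.2** *There is a constant $c=c(P)$ such that $\mathbb E\,\mathcal E(f_{D,1,\sigma})\le c\,r_n(\sigma)$ for $1\le\sigma\le n^{1/d}/\log n$.*

Thus, for each $\sigma$ in the common range of the two results, tuning $\lambda\ge n^{-K}$ gains at most a logarithmic factor.

For $\sigma\le(\log n)^C$ the SVM sees the whole domain at once, and the global shape of $A$ may matter. We say that $A$ has an *oscillating patch* if, in suitable Cartesian coordinates centred at a point of $\Gamma$, it is given near $0$ by
$$x_1<p(x_2,\dots,x_d)+\beta\,\omega(x_2).$$
Here $p$ is a polynomial, $\beta>0$, and $\omega$ is the $C^\infty$ function with $\omega(t)=e^{-\log^2t}\sin(1/t)$ for $t>0$ and $\omega(t)=0$ otherwise. Polynomial approximation and a fixed cutoff show that every $A$ acquires such a patch after an arbitrarily small $C^\infty$ perturbation.

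**Proposition 3.3** *Let $A$ have an oscillating patch, and let $K,C\geq1$ and $0<b<1$. With probability $1-O(n^{-1/2})$ we have $\mathcal E(f_{D,\lambda,\sigma})\ge n^{-b}$ for all $\lambda\ge n^{-K}$ and all $0<\sigma\le(\log n)^C$.*

The assumption of positive noise in Theorem 3.1 is essential:

**Proposition 3.4** *Let $\varepsilon_+=\varepsilon_-=0$, $0<b\le1/d$, $\lambda=n^{-7}$ and $\sigma=n^b$. With probability $1-O(1/n)$ we have $\mathcal E(f_{D,\lambda,\sigma})\le(\log n)^Cn^{bd-1}$, where $C$ depends only on $d$.*

Minimizing $r_n$, and using Proposition 3.2 with $\sigma=n^{1/(d+2)}$ or $\sigma=n^{1/d}/\log n$, we obtain the announced rates.

**Corollary 3.5** *Let $K\ge7$, and let $\mathcal E_n^*$ be the infimum of $\mathcal E(f_{D,\lambda,\sigma})$ over the parameters in Theorem 3.1. With probability tending to one:*

*i) If $\varepsilon_+=\varepsilon_-=0$, then $\mathcal E_n^*\le n^{-1+b}$ for any fixed $b>0$.*

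*ii) If $\varepsilon_+=\varepsilon_->0$, then $\mathcal E^*_n$ equals $n^{-2/(d+2)}$ up to a power of $\log n$.*

*iii) If $\varepsilon_+$ and $\varepsilon_-$ are positive and different, then $\mathcal E^*_n$ equals $n^{-1/d}$ up to a power of $\log n$.*

*If $A$ has an oscillating patch, the same holds with the infimum taken over all $\sigma>0$.*

Let us compare this with the approximation error function
$$a_\sigma(\lambda):=\inf_{f\in H_\sigma}\ \lambda\|f\|_\sigma^2+\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}$$
of [1], where $\mathcal R_{L,P}$ is the hinge risk and $\mathcal R^*_{L,P}$ its minimum over measurable functions. For our distributions [2] and [3, Thm. 8.18] give $a_\sigma(\lambda)\le c(\min\{1,\lambda\sigma^d\}+1/\sigma)$. This bound is essentially sharp.

**Proposition 3.6** *If $\varepsilon_+,\varepsilon_->0$, there is a $c>0$ such that for $0<\lambda\le1\le\sigma$,*
$$a_\sigma(\lambda)\ge c\Bigl(\min\{1,\lambda\sigma^d\}+\frac1{\sigma\log^2(e/\lambda)}\Bigr).$$

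For symmetric noise and $\sigma=n^{1/(d+2)}$, the best classification error is about $\sigma^{-2}$. It is thus far smaller than $a_\sigma(\lambda)$ for every $\lambda\ge n^{-K}$, so Theorem 3.1 cannot be read off from $a_\sigma$.

Finally, let us outline the proof of Theorem 3.1. The norm in Theorem 2.1 *i)* is an integral of a pointwise quantity, and this implies that distant parts of the sample hardly interact. The expected optimal value of the SVM is therefore a sum of two volume terms and a surface term. The coefficient of the surface term, a surface tension, is positive because the solution cannot jump. Now displace $\Gamma$ slightly. If the solution almost vanished on $\Gamma$, the optimal value could hardly increase. But a suitable displacement does increase it, through the volume terms if the noise is asymmetric, and through the mean curvature if it is symmetric. This gives the first two terms of $r_n$. The third arises because, locally, symmetric noise cannot be told from slightly asymmetric noise.

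Several ideas here are borrowed. The first variation formula is an analogue of the Gibbs–Thomson relation for phase boundaries [12], and the curvature bias of thresholded Gaussian convolutions is familiar from [13]. The weighted estimate in Lemma 4.1 follows the idea of Combes and Thomas [14]. The comparison of noise levels is a change of measure in the manner of Le Cam. We do not treat SVMs with offset, superpolynomially small $\lambda$, or non-uniform inputs, and we do not optimize the logarithms.

## 4 Proofs

We begin with some conventions. Throughout, $n$ is large and
$$\ell:=\log n,\qquad R:=\ell^3,\qquad \zeta:=\exp(-\ell^8).$$
The letter $c$ denotes positive constants that may change from line to line. They do not depend on $n,\lambda,\sigma$, and they are uniform for noise levels in a compact subset of $(0,1/2)$. We write $u\preceq v$ if $u\le\ell^Cv$ for large $n$, with $C$ depending only on $d$, and $u=\tilde O(v)$ if $|u|\preceq v$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. An event is *very likely* if its complement has probability $O(e^{-c\ell^{10}})$. Since all $\lambda\ge1$ give the same classifier, we assume $n^{-K}\le\lambda\le1$.

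For most of the proof of Theorem 3.1 we have $\sigma\le n^{1/d}\ell$, and we multiply the inputs by $\sigma$. Put
$$h:=1/\sigma,\qquad m:=n/\sigma^d,\qquad\kappa:=\lambda\sigma^d,\qquad\theta:=\min\{1,1/\kappa\},$$
and $W:=\sigma X$, $A_\sigma:=\sigma A$, $\Gamma_\sigma:=\sigma\Gamma$. The kernel becomes $k:=k_1$, with norm $\|\cdot\|$, and $\sigma^d$ times the objective becomes
$$J_D(F):=\kappa\|F\|^2+\frac1m\sum_{(x_i,y_i)\in D}L(y_i,F(x_i)).$$
We use this functional for finite samples of any size. Its minimum is $V(D)$, and its minimizer, the *solution for $D$*, satisfies (2) with $k$ in place of $k_\sigma$. If the summands carry weights in $[0,1]$, the terms in (2) are multiplied by these weights.

For a Borel set $B\subset\mathbb R^d$ let $D_B$ be a Poisson process of intensity $m$ on $\mathbb R^d$, labelled as in Definition 2.2 with $B$ in place of $A$. We couple these processes so that $D_B$ and $D_{B'}$ differ only in the labels on $B\triangle B'$. The rescaled training set is $D_{A_\sigma}\cap W$ conditioned on having $n$ points. This condition has probability at least $c/\sqrt n$, so very likely events remain very likely under it.

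All regions below have volume at most polynomial in $n$, and all random variables are bounded by polynomials in $n$ and the number of points in such a region. Hence complements of very likely events contribute negligibly to expectations.

Our first technical lemma uses the complex description of the RKHS.

**Lemma 4.1** *Let $r\ge4$. Let $F,F'$ be the solutions for two weighted samples that have $N$ points in total and agree on $\mathbb B(x_0,r^{3/2})$. Then*
$$|F(x_0)-F'(x_0)|\le cNn^Ke^{-r/8}.$$

**Proof:** Let $x_0=0$, and write $g:=F-F'=\sum_ib_ik(\cdot,x_i)$ with $M:=\sum_i|b_i|\le Nn^K$. By (2), $\alpha_i$ is non-increasing in $y_iF(x_i)$. Hence $b_ig(x_i)\le0$ for the common points in the ball. With $w(z):=\exp(-r^{-2}\sum_jz_j^2)$ we obtain
$$\sum_ib_iw(x_i)g(x_i)\le M^2e^{-r}.\tag{3}$$
For $z=x+iy$ we have
$$|w(z)|=e^{(|y|^2-|x|^2)/r^2},\qquad |g(z)|^2\le M\sum_i|b_i|e^{2|y|^2-2|x-x_i|^2}.$$
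Thus $wg$ lies in the space of Theorem 2.1 *i)*. By the reproducing property, the left side of (3) equals
$$\operatorname{Re}\langle wg,g\rangle=(2/\pi)^d\int\operatorname{Re}w\;|g|^2e^{-4|y|^2}\,dx\,dy .$$
On $\Sigma:=\{|x|\le r^{3/2},\,|y|\le\sqrt r/2\}$ we have $|\arg w|\le1$, and hence $\operatorname{Re}w\ge|w|/2$. Since $\Sigma$ contains the unit ball of $\mathbb C^d$ and $|g|^2$ is subharmonic, the integral over $\Sigma$ is at least $c|g(0)|^2$. Outside $\Sigma$ the modulus of the integrand is at most
$$e^{-r/4}M\sum_i|b_i|e^{-2|x-x_i|^2-|y|^2/2}.$$
Together with (3) this gives $|g(0)|^2\le cM^2e^{-r/4}$. ∎

In particular, taking $r=\ell^2$, data at distance at least $R$ have negligible influence. We also need two standard facts on analytic functions.

**Lemma 4.2** *i) Every derivative of order $j$ of $g\in H_1$ in unit directions is bounded by $2^j\sqrt{j!}\,\|g\|$. If $\|g\|\le n^c$ and $Q$ is a box with sides in $[1,4R]$, there is a polynomial $q$ of degree $O(R^2)$ such that $g-q$ and $\nabla(g-q)$ are negligible on $Q$. Moreover, $\sup_Q|\nabla g|\le\ell^{13}\sup_Q|g|$ up to a negligible term.*

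*ii) Let $g$ be entire, $x_0\in\mathbb R^d$ and $M\ge1$. Suppose that $|g|\le e^M|g(x_0)|$ on the complex ball of radius $6t$ about $x_0$. Then $|g|\ge e^{-cM\ell}|g(x_0)|$ on $\mathbb B(x_0,t)$, outside a set of volume $ct^d/n$.*

**Proof:** *i).* We have $k(x,x')=\mathbb E\,e^{i\sqrt2Z\cdot(x-x')}$ for a standard normal vector $Z$. By Hölder's inequality, the functional in question therefore has squared norm at most $2^j\mathbb EZ_1^{2j}\le4^jj!$. Now take a Taylor polynomial whose degree is a large multiple of $R^2$. The last claim follows from Markov's inequality $\sup_Q|\nabla q|\le c(\deg q)^2\sup_Q|q|$.

*ii).* Cartan's estimate [15, Lecture 11, Thm. 4] states the following. If $\varphi$ is holomorphic on $|z|\le2et$, $|\varphi(0)|=1$ and $\eta>0$ is small, then
$$\log|\varphi(z)|\ge-\log(15e^3/\eta)\,\log\max_{|z'|\le 2et}|\varphi(z')|$$
for $|z|\le t$, outside discs whose radii sum to at most $\eta t$. Apply this with $\eta=1/n$ on each real line through $x_0$, and use polar coordinates. ∎

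From here through Lemma 4.7 we work in the *main range*
$$\sigma\ge\ell^{C_0},\qquad m\ge\ell^{C_0}.$$
The constant $C_0=C_0(d)$ is chosen last. The exponents hidden in $\preceq$ and $\tilde O$ will not depend on it.

Let $Q$ be a box, of any orientation, with sides in $[R,n]$. Given $C_1$, partition it into boxes with sides of order $\ell^{-C_1}$. If $C_0$ is large, Chernoff's bound shows that very likely each small box contains its expected number of points of each label, up to a factor $1\pm\ell^{-C_1}$. On this event, for $y=\pm1$ and all Lipschitz functions $g$,
$$\Bigl|\frac1m\sum_{x_i\in Q,\ y_i=y}g(x_i)-\int_Qg(x)\Pr(y|x)\,dx\Bigr|\le c\,\ell^{-C_1}|Q|\,\bigl(\sup_Q|g|+\operatorname{Lip}_Qg\bigr).\tag{4}$$

The next lemma depends on both labels occurring everywhere.

**Lemma 4.3** *There is a $\Theta=\ell^C\theta$ such that, for every $B$ and every box $Q$ with sides in $[R,n]$, the solution $F$ for $D_B\cap Q$ very likely satisfies $|F|+|\nabla F|\le\Theta$ on $Q$.*

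**Proof:** First let the sides be at most $4R$, and put $S:=\sup_Q|F|$. Very likely there are at most $2m|Q|$ points, so (2) gives $S\le|Q|/\kappa$.

Suppose that $S\ge1$, and take $C_1=14$. By Lemma 4.2 there is a small box on which $F$ has constant sign and $|F|\ge S/2$. The points of the opposite label in this box contribute $\succeq S$ to $J(F)$. Since $J(F)\le J(0)\le2|Q|$, we get $S\preceq1$. Thus $S\preceq\theta$ in any case, and Lemma 4.2 bounds the gradient.

For general $Q$ choose a $1$-net of polynomial size. For a net point $x$, intersect $Q$ with the parallel cube of side $4R$ centred at $x$. By Lemma 4.1, the solution for this smaller box differs negligibly from $F$ on $\mathbb B(x,2)$. Second derivatives are polynomially bounded, so the gradients differ negligibly on $\mathbb B(x,1)$. A union bound finishes the proof. ∎

For a bounded Borel set $U$ we now consider the normalized expected optimal value
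$$\Phi(B,U):=\mathbb E\,V(D_B\cap U)-|U| .$$
If $F$ is the solution for $D_B\cap U$, then using $F$ as a competitor for $D_{B'}\cap U$ gives
$$V(D_{B'}\cap U)-V(D_B\cap U)\le\frac2m\sum_{x_i\in(B\triangle B')\cap U}|F(x_i)|.\tag{5}$$
The following lemma shows that $\Phi$ has a local density. We put $R_1:=2\sqrt d\,R$ and $Q_n:=[0,n]^d$.

**Lemma 4.4** *There are functions $e_B:\mathbb R^d\to\mathbb R$ with the following properties.*

*i) We have $|e_B|\preceq\theta$, and $e_{TB}(Tx)=e_B(x)$ for all isometries $T$. The value $e_B(x)$ depends on $B$ only through $B\cap\mathbb B(x,R_1)$.*

*ii) Up to a negligible term, $|e_B(x)-e_{B'}(x)|\preceq\theta\,|(B\triangle B')\cap\mathbb B(x,R_1)|$.*

*iii) We have $\Phi(B,Q_n)=\int_{Q_n}e_B+\tilde O(\theta n^{d-1})$.*

*iv) If $B\triangle B'$ has distance more than $2R_1$ from the complement of $W$, then, up to a negligible term,*
$$\Phi(B',W)-\Phi(B,W)=\int(e_{B'}-e_B).$$

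**Proof:** Let $U_1,U_2,U_3$ be disjoint regions with $\operatorname{dist}(U_1,U_3)\ge R$. Give the points in $U_3$ the weight $t\in[0,1]$. The optimal value is concave in $t$, and it has the bounded supergradient $\frac1m\sum_{x_i\in U_3}L(y_i,F_t(x_i))$, where $F_t$ is the solution. By Lemma 4.1 this supergradient changes negligibly when the points in $U_1$ are deleted. Integrating over $t$ and suppressing $B$, we get, up to a negligible term,
$$\Phi(U_1\cup U_2\cup U_3)-\Phi(U_1\cup U_2)=\Phi(U_2\cup U_3)-\Phi(U_2).$$

Apply this to the parts of a region $U$ whose first coordinate lies in $(-\infty,jR)$, $[jR,(j+1)R)$ and $[(j+1)R,(j+2)R)$. When we sum over $j\in\mathbb Z$, the left side telescopes to $\Phi(U)$. Repeat this in the other coordinates for each term on the right. For $I\subset\{1,\dots,d\}$, let $Q^I$ be the box whose $j$-th side is $[0,2R)$ if $j\in I$ and $[0,R)$ otherwise. Up to a negligible term we obtain
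$$\Phi(B,U)=\sum_{j\in\mathbb Z^d}\sum_I(-1)^{d-|I|}\,\Phi\bigl(B,U\cap(Rj+Q^I)\bigr).$$
The same holds for every shifted and rotated lattice. Averaging gives $\Phi(B,U)=\int e_{B,U}$ up to a negligible term, where
$$e_{B,U}(x):=R^{-d}\int_{O(d)}\sum_I(-1)^{d-|I|}\,\Phi\bigl(B,U\cap(x+\Omega Q^I)\bigr)\,d\Omega$$
and $d\Omega$ is the Haar probability measure. We define $e_B:=e_{B,\mathbb R^d}$.

We have $L(y,F(x))\ge\max\{0,1-\|F\|\}$. For a sample of $N$ points this yields
$$0\ge V-\frac Nm\ge-\min\Bigl\{\frac Nm,\frac{N^2}{4\kappa m^2}\Bigr\}.$$
Hence $|e_{B,U}|\preceq\theta$, and *i)* follows. Part *ii)* follows from (5) and Lemma 4.3. Finally, $e_{B,U}(x)$ equals $e_B(x)$ if $\mathbb B(x,R_1)\subset U$, vanishes if this ball misses $U$, and depends on $B$ only inside this ball. This gives *iii)* and *iv)*. ∎

The functions $e_+:=e_{\mathbb R^d}$ and $e_-:=e_\emptyset$ are constant, and
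$$\tilde e_B:=e_B-e_+\mathbf 1_B-e_-\mathbf 1_{B^c}$$
vanishes at distance more than $R_1$ from $\partial B$. We define the *surface tension* by
$$\tau:=\int_{\mathbb R}\tilde e_{\{x_1<0\}}(t,0,\dots,0)\,dt .$$
Clearly $|\tau|\preceq\theta$. We also write $\gamma:=|\varepsilon_+-\varepsilon_-|$.

**Lemma 4.5** *i) If $\gamma\ge n^{-2/3}$, then $|e_+-e_-|\ge c\,\theta\gamma$.*

*ii) If $\gamma=0$, then $e_+=e_-$ and $\tau\succeq\theta$.*

**Proof:** Reversing all labels shows that $e_\pm=e(\varepsilon_\pm)$ for a single function $e$. Put
$$\mu=\mu(\varepsilon):=\max_{0\le t\le1}\bigl((1-2\varepsilon)t-\pi^{-d/2}\kappa t^2\bigr).$$
Both $\mu$ and the maximizer $t$ are of order $\theta$. The function $F_0:=t\pi^{-d/2}\int_{Q_n}k(\cdot,x)\,dx$ takes values in $[0,1]$ and satisfies
$$\|F_0\|^2\le t^2\pi^{-d/2}n^d,\qquad \int_{Q_n}F_0\ge t(n^d-cn^{d-1}).$$
Using it as a competitor, we get from Lemma 4.4 *iii)* that
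$$e(\varepsilon)\le-\mu(\varepsilon)+\tilde O(\theta/n).\tag{6}$$

*i).* Let $\varepsilon'=\varepsilon+\gamma$. Let $F$ be the solution for a sample on $Q_n$ in which each label is negative with probability $\varepsilon'$. Put $\psi(t):=L(-1,t)-L(1,t)$. Since $L(y,t)\ge1-y\psi(t)/2$, inequality (6) and Lemma 4.4 *iii)* give
$$\mathbb E\,\frac1m\sum_iy_i\psi(F(x_i))\ge c\,\theta n^d .$$
We now use Lemma 4.3 and (4) with a large $C_1$. They yield first $\mathbb E\int_{Q_n}\psi(F)\ge c\theta n^d$, and then
$$\mathbb E\,\frac1m\sum_{y_i=-1}\psi(F(x_i))\ge c\,\theta n^d .$$
Turn each negative label into a positive one, independently with probability $\gamma/\varepsilon'$. The new sample has noise level $\varepsilon$, and the expected objective of the old solution $F$ drops by at least $c\gamma\theta n^d$. Hence $e(\varepsilon')-e(\varepsilon)\ge c\gamma\theta-\tilde O(\theta/n)$, which proves *i)*.

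*ii).* Let $\varepsilon:=\varepsilon_\pm$ and $B:=\{x:\lfloor x_1/(4R_1)\rfloor\text{ is even}\}$. By Lemma 4.4 and (6),
$$n^{-d}\Phi(B,Q_n)\le-\mu+\frac{\tau}{4R_1}+\tilde O(\theta/n).\tag{7}$$
Let $F$ be the solution for $D_B\cap Q_n$, and put
$$G(t):=\pi^{-d/2}\kappa t^2+(1-\varepsilon)L(1,t)+\varepsilon L(-1,t)-1 .$$
By (1), (4) and Lemma 4.3,
$$\Phi(B,Q_n)\ge\mathbb E\int_{Q_n}G(\chi_BF)-c\,\ell^{-C_1}\Theta n^d .$$
We have $G\ge-\mu$ everywhere, and $G(t)\ge-\mu/2$ for $t\le\mu/2$.

At each point of $\partial B$, one of the two one-sided limits of $\chi_BF$ is non-positive. On the event of Lemma 4.3 we have $\chi_BF\le\mu/2$ along the normal on that side, up to distance $s_0:=\min\{1,\mu/(2\Theta)\}\succeq1$. These segments fill a fraction at least $cs_0/R_1$ of $Q_n$. For large $C_1$ we conclude that
$$n^{-d}\Phi(B,Q_n)\ge-\mu+c\mu s_0/R_1 .$$
Comparison with (7) gives $\tau\ge c\mu s_0$. ∎

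Next we compute the first variation of $\Phi$. Let $\rho$ be the signed distance to $\Gamma$, negative in $A$. Let $\mathcal H:=\Delta\rho|_\Gamma$ be the sum of the principal curvatures. Since $\Gamma$ is compact, $\mathcal H$ does not vanish identically. We put $\delta:=\ell^{11}/m$.

**Lemma 4.6** *For each fixed $\phi\in C^\infty(\Gamma)$ there is a set $B'$ such that $B'\triangle A_\sigma$ lies within distance $c\delta$ of $\Gamma_\sigma$ and*
$$\frac{\Phi(B',W)-\Phi(A_\sigma,W)}{\delta\sigma^{d-1}}=(e_+-e_-)\Bigl(\int_\Gamma\phi+O(h)\Bigr)+h\tau\int_\Gamma\phi\mathcal H+\tilde O(\theta h^2).\tag{8}$$

**Proof:** Extend $\phi$ to be constant along the normals. Let $\xi$ be a smooth compactly supported vector field that equals $\phi\nabla\rho$ near $\Gamma$. Then $\operatorname{div}\xi=\phi\mathcal H$ on $\Gamma$. The map $Tx:=x+\delta\xi(hx)$ is a diffeomorphism with
$$\det DT(x)=1+\delta h\operatorname{div}\xi(hx)+O(\delta^2h^2).$$
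Put $B':=T(A_\sigma)$. The divergence theorem gives $|B'|-|A_\sigma|=\delta\sigma^{d-1}(\int_\Gamma\phi+O(h))$. By Lemma 4.4 *iv)* it remains to evaluate
$$\int\tilde e_{B'}-\int\tilde e_{A_\sigma}=\int_{\mathcal N}\bigl(\tilde e_{B'}(Tx)\det DT(x)-\tilde e_{A_\sigma}(x)\bigr)dx,\tag{9}$$
where $\mathcal N$ is the $2R_1$-neighbourhood of $\Gamma_\sigma$.

Near $\Gamma_\sigma$, the sets $A_\sigma$ and $B'$ are the negativity sets of $\rho_\sigma:=\sigma\rho(h\,\cdot)$ and $\rho':=\rho_\sigma-\delta\phi(h\,\cdot)$. Fix $x\in\mathcal N$, and for $|v|\le R_1$ put
$$u(v):=\rho_\sigma(x+v),\qquad u'(v):=\rho'(Tx+v).$$
Since $T$ moves points along the normals, $u'(0)=u(0)$. Moreover, $\nabla u'(0)-\nabla u(0)$ has length $O(\delta h)$ and is orthogonal to the unit vector $\nabla u(0)$. Hence there is a rotation $\Omega=\mathrm{id}+O(\delta h)$ with
$$\nabla(u'\circ\Omega)(0)=\nabla u(0)+O(\delta^2h^2).$$

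The second derivatives of $\rho_\sigma$ are $O(h)$. Its third derivatives, and the second derivatives of $\phi(h\,\cdot)$, are $O(h^2)$. The Hessians of $u'\circ\Omega$ and $u$ therefore differ by $\tilde O(\delta h^2)$, and by Taylor's formula so do the functions themselves. Since $\nabla u$ is close to a fixed unit vector, their negativity sets in $\mathbb B(0,R_1)$ differ by a volume $\tilde O(\delta h^2)$. Also, $Tx\in B'$ if and only if $x\in A_\sigma$. Lemma 4.4 *i)* and *ii)* now give
$$\tilde e_{B'}(Tx)=\tilde e_{A_\sigma}(x)+\tilde O(\theta\delta h^2).$$
Consequently, (9) equals
$$\delta h\int_{\mathcal N}\tilde e_{A_\sigma}(x)\operatorname{div}\xi(hx)\,dx+\tilde O(\theta\delta h^2\sigma^{d-1}).$$

Write $x=z+t\nu$, where $z\in\Gamma_\sigma$ and $\nu$ is the outer normal at $z$. The Jacobian of these coordinates is $1+\tilde O(h)$, and $\operatorname{div}\xi(hx)=(\phi\mathcal H)(hz)+\tilde O(h)$. Replacing $A_\sigma$ by its tangent half-space at $z$ changes $\tilde e_{A_\sigma}(x)$ by $\tilde O(\theta h)$. Integrating first over $t$, we find that the last integral is $\sigma^{d-1}(\tau\int_\Gamma\phi\mathcal H+\tilde O(\theta h))$. ∎

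We can now bound the error for fixed parameters. In the next two lemmas $F$ is the solution for $D_{A_\sigma}\cap W$.

**Lemma 4.7** *In the main range, very likely*
$$\bigl|\{x\in W:\chi_{A_\sigma}(x)F(x)<-\zeta\}\bigr|\succeq\sigma^dr_n(\sigma).\tag{10}$$

**Proof:** Put $\Lambda:=\gamma+h+m^{-1/2}$, so that $r_n(\sigma)=h\Lambda$. Let $(z_j)$ be a maximal $1$-separated subset of $\Gamma_\sigma$. Its cardinality is of order $\sigma^{d-1}$. Let $F_j$ be the solution for $D_{A_\sigma}\cap\mathbb B(z_j,2R)$, and put
$$Y_j:=\min\Bigl\{1,\ \Theta^{-1}\sup_{\Gamma_\sigma\cap\mathbb B(z_j,1)}|F_j|\Bigr\}.$$
By Lemmas 4.1 and 4.3, very likely $\Theta Y_j$ differs negligibly from the supremum of $|F|$ over $\Gamma_\sigma\cap\mathbb B(z_j,1)$. Let $\bar y$ be the average of the numbers $\mathbb EY_j$. We first show that
$$\bar y\succeq\Lambda.\tag{11}$$

Consider the sample points within distance $c\delta$ of $\Gamma_\sigma\cap\mathbb B(z_j,1)$. Very likely there are at most $cm\delta=c\ell^{11}$ of them, and $|F|\le\Theta(Y_j+c\delta)$ at each. Hence (5) shows that
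$$\text{the left side of (8) is at most }c\,\Theta(\bar y+\delta).\tag{12}$$
Put $\gamma_0:=\ell^{-2}(mR^d)^{-1/2}$. Then $\gamma_0\ge n^{-2/3}$. By increasing $C_0$ we can make $h$ and $\delta/\gamma_0$ smaller than any prescribed negative power of $\ell$.

Use (8) and (12) with the constant function $\phi=\operatorname{sign}(e_+-e_-)$. By Lemma 4.5 *i)* and $|\tau|\preceq\theta$, there is a $C_2=C_2(d)$ such that
$$\gamma\ge\max\{\ell^{C_2}h,\gamma_0\}\quad\Longrightarrow\quad\bar y\succeq\gamma.\tag{13}$$
This proves (11) for fixed $\varepsilon_+\ne\varepsilon_-$.

Now let $\varepsilon_+=\varepsilon_-=\varepsilon$. If $\gamma_0\le\ell^{C_2}h$, we use (8) and (12) with $\phi=\mathcal H$. Lemma 4.5 *ii)* then gives $\bar y\succeq h\succeq\Lambda$.

If $\gamma_0>\ell^{C_2}h$, we apply (13) to the perturbed noise levels $(\varepsilon+\gamma_0,\varepsilon)$. Let $N_1$ and $N_0$ be the numbers of flipped and unflipped labels in $A_\sigma\cap\mathbb B(z_j,2R)$. For the sample in $\mathbb B(z_j,2R)$, the density of the perturbed law with respect to the original law is
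$$\Bigl(1+\frac{\gamma_0}\varepsilon\Bigr)^{N_1}\Bigl(1-\frac{\gamma_0}{1-\varepsilon}\Bigr)^{N_0}\le\exp\Bigl(\gamma_0\Bigl(\frac{N_1}\varepsilon-\frac{N_0}{1-\varepsilon}\Bigr)\Bigr).$$
Under the perturbed law, outside an event of negligible probability, the exponent is at most
$$c\gamma_0^2mR^d+c\gamma_0\ell\sqrt{mR^d}\le\log2 .$$
So the perturbed expectation of $Y_j$ is at most $2\,\mathbb EY_j$ plus a negligible term. This gives $\bar y\succeq\gamma_0\succeq\Lambda$ and completes the proof of (11).

The indices $j$ can be split into $cR^d$ classes such that the balls $\mathbb B(z_j,2R)$ within a class are disjoint. Within a class the $Y_j$ are independent. For one class the sum of the expectations is $\succeq\sigma^{d-1}\Lambda$. Since $d\ge3$, we have $\sigma^{d-1}\Lambda\ge\sigma\ge\ell^{C_0}$. By Chernoff's bound, very likely
$$\sum_jY_j\succeq\sigma^{d-1}\Lambda.\tag{14}$$

Near $z_j$, write $\Gamma_\sigma$ as a graph over the cube $[-1,1]^{d-1}$ in the tangent plane, and call this piece $\Gamma^j$. The graph function is within $O(h^2)$ of a quadratic polynomial. By Lemmas 4.2 and 4.3, the restriction of $F$ to $\Gamma^j$ is thus within $c\Theta h^2$ of a polynomial $q$ of degree $\preceq1$ on the cube. Markov's inequality gives $\sup|q|\preceq\int|q|$, and therefore
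$$\Theta Y_j\preceq\int_{\Gamma^j}|F|+\Theta h^2 .$$
The pieces $\Gamma^j$ have bounded overlap, and $h^2\le\ell^{-C_0}\Lambda$. So (14) yields
$$\int_{\Gamma_\sigma}|F|\succeq\Theta\sigma^{d-1}\Lambda .$$

The points $z\in\Gamma_\sigma$ with $|F(z)|\le2\zeta$ contribute negligibly to this integral. At any other $z$, consider the two normal segments of length $|F(z)|/(2\Theta)$ starting at $z$. On both, $F$ has the sign of $F(z)$ and $|F|>\zeta$. On one of them this sign is wrong. Integrating over $z$ gives (10). ∎

We now fix $C_0$. The remaining values of $\sigma$ need simpler arguments.

**Lemma 4.8** *If $\ell^{-d}\le m\le\ell^{C_0}$, then (10) is very likely.*

**Proof:** Fix $z\in\Gamma_\sigma$. With probability at least $1/2$ there are at most $2n$ points in $W$ and at least one in $\mathbb B(z,R)$. Let $x_i$ be the point nearest to $z$. Condition on everything except its label, and let $F^\pm$ be the two possible solutions.

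Suppose that both satisfy $|F^\pm|<1/(4n)$ on $\mathbb B(z,2R)$. Then all coefficients $\alpha$ in this ball equal $1$. By (2), $F^+(x_i)-F^-(x_i)$ equals $1/(\lambda n)$ up to a negligible term, which is a contradiction. Hence, with probability at least $c$, we have $|F(x_0)|\ge1/(4n)$ for some $x_0\in\mathbb B(z,2R)$.

Since $|F(x+iy)|\le n^Ke^{|y|^2}$, Lemma 4.2 *ii)* then applies with $t=3R$ and $M=c\ell^6$. It gives $|F|>3\zeta$ on $\mathbb B(z,1)$, outside a set of volume $\tilde O(1/n)$.

Let $\hat F(x)$ be the value at $x$ of the solution for $D_{A_\sigma}\cap\mathbb B(x,\ell^{15})$. By Lemma 4.1, very likely $|\hat F-F|<\zeta$ within distance $1$ of $\Gamma_\sigma$. Put $\delta':=1/(m\ell^{15d})$, so that $\delta'\le1$ and $\delta'\succeq1$. By Fubini's theorem there are a point $x^*\in\mathbb B(z,\delta')$ and a sign $s$ with
$$\Pr\bigl(s\hat F(x^*)>2\zeta\bigr)\ge c .$$

Let $x\in\mathbb B(z,\delta')$. After translation, the samples defining $\hat F(x)$ and $\hat F(x^*)$ have the same law except for the labels on a set of volume $c\delta'\ell^{15(d-1)}$. This set contains no sample point with probability $1-o(1)$. Hence $\Pr(s\hat F(x)>2\zeta)\ge c$ for all $x\in\mathbb B(z,\delta')$. On at least a third of this ball we have $\chi_{A_\sigma}=-s$. So the fraction of the ball on which $\chi_{A_\sigma}\hat F<-2\zeta$ has expectation at least $c$.

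For $3\ell^{15}$-separated points $z$ these fractions are independent, and there are $\succeq\sigma^{d-1}$ such points. By Chernoff's bound, the left side of (10) is very likely $\succeq\sigma^{d-1}$. Finally, $r_n(\sigma)\preceq1/\sigma$ in the present range. ∎

**Proof of Theorem 3.1:** We return to the original coordinates and to samples of size $n$. Let $f,f'$ be the solutions for $(\lambda,\sigma)$ and $(\lambda',\sigma')$, and suppose that
$$|k_\sigma/(2\lambda)-k_{\sigma'}/(2\lambda')|\le t\quad\text{on }X\times X .$$
Put $b_i:=(\alpha_i-\alpha_i')y_i/n$ and $g:=\frac1{2\lambda}\sum_ib_ik_\sigma(\cdot,x_i)$. Then $|f-f'-g|\le t$ on $X$, and $b_i(f-f')(x_i)\le0$ by (2). Hence
$$2\lambda\|g\|_\sigma^2=\sum_ib_ig(x_i)\le2t,$$
so that $|f-f'|\le t+\sqrt{t/\lambda}$ on $X$.

Take a grid of mesh $\zeta^3$ in $[n^{-K},1]\times[\ell^{C_0},n^{1/d}\ell]$. By the last estimate, every solution with parameters in this rectangle is within $\zeta$ of the solution at a grid point. The grid has at most $\exp(7\ell^8)$ points, so by Lemmas 4.7 and 4.8 it is very likely that (10) holds at all of them. This proves the assertion for $\sigma\le n^{1/d}\ell$.

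Now let $\sigma\ge n^{1/d}\ell$ and $t:=n^{-1/d}$. Choose $cn$ disjoint balls $\mathbb B(z,6t)\subset A$. Call such a ball *bad* if it contains exactly one sample point $x_i$, this point lies in $\mathbb B(z,t)$, and $y_i=-1$. For the Poisson sample these events are independent and have probability at least $c$. So very likely there are $cn$ bad balls.

In a bad ball, either $\alpha_i=1$ or $f(x_i)\le-1$. All other points together contribute at most $n^Ke^{-25\sigma^2t^2}$ to $|f|$ on $\mathbb B(z,t)$. In both cases it follows that $\alpha_i/(2\lambda n)\ge1/(2n)$. Since $\sigma t\ge\ell$, we obtain
$$f\le-\frac1{2n}e^{-4\sigma^2t^2}+n^Ke^{-25\sigma^2t^2}<0\quad\text{on }\mathbb B(z,t).$$
Thus $\mathcal E(f)\ge c$ for all these parameters simultaneously. ∎

**Proof of Proposition 3.2:** We may assume that $\sigma$ exceeds a large constant. For $x\in X$ put $u:=-\sigma\rho(x)$ and
$$S(x):=\pi^{-d/2}\sigma^d\,\mathbb E\,y_1k_\sigma(x,x_1).$$
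If $|u|$ exceeds a large constant $u_0$, the Gaussian tail bound gives $\chi_A(x)S(x)\ge c$. If $|u|\le u_0$, replacing $A$ by its tangent half-space at the nearest boundary point gives
$$S(x)=\varepsilon_--\varepsilon_++(1-\varepsilon_+-\varepsilon_-)\operatorname{erf}(u)+O(h).$$
So for a suitable constant $c_1$ we have $\chi_A(x)S(x)\ge c\min\{|u|,1\}$ whenever $|u|\ge c_1(\gamma+h)$.

The summands $y_ik_\sigma(x,x_i)$ are bounded by $1$ and have variance $O(\sigma^{-d})$. By Bernstein's inequality, such an $x$ is misclassified with probability at most $\exp(-cm\min\{u^2,1\})$. Integration over $x$ bounds the expected error by
$$ch(\gamma+h+m^{-1/2})+e^{-cm}.$$
Since $m\ge\ell^d$, the assertion follows. ∎

**Proof of Proposition 3.3:** With probability $1-O(n^{-1/2})$ we have $\sum_iy_i\ne0$. Assume this, and let $f=f_{D,\lambda,\sigma}$ with $\lambda\le1$ and $\sigma\le\ell^C$. Put $\sigma':=\min\{\sigma,n^{-2}\}$. Applying Theorem 2.1 *iii)* to the functional $g\mapsto\sum_iy_ig(x_i)$ gives
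$$\sum_{i,j}y_iy_jk_\sigma(x_i,x_j)\ge\Bigl(\frac{\sigma'}\sigma\Bigr)^d\sum_{i,j}y_iy_jk_{\sigma'}(x_i,x_j)\ge\Bigl(\frac{\sigma'}\sigma\Bigr)^d\Bigl(1-\frac d{n^2}\Bigr)\ge n^{-3d}.$$
If $\sup_X|f|<1$, then by (2) the left side equals $2\lambda n\sum_iy_if(x_i)$. In any case, therefore, $\sup_X|f|\ge n^{-c}$. Since $|f(x+iy)|\le n^Ke^{\sigma^2|y|^2}$, Lemma 4.2 *ii)* shows that $|f|\ge\exp(-c\ell^{2C+2})$ on $X$, outside an exceptional set of volume $c/n$.

In the coordinates of the patch, consider the curves
$$t\mapsto(v+p(t,x''),\,t,\,x''),\qquad0<t<c,$$
indexed by $|v|\le n^{-b/2}$ and by $x''\in\mathbb R^{d-2}$ with $|x''|\le c$. This parametrization preserves volume, so at least half of the curves, in measure, contain a non-exceptional point. Along such a curve $f$ is an entire function of $t$, bounded by $n^K\exp(c\ell^{2C})$ for $|t|\le10$. By Jensen's formula it has fewer than $j:=\lceil\ell^{2C+3}\rceil$ zeros on the curve.

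For $j\le i\le4j$ let $I_i:=\{t:|1/t-(i+\frac12)\pi|\le1\}$. These intervals have length at least $c/j^2$, and $(-1)^i\beta\omega>n^{-b/2}$ on $I_i$. The curve therefore lies in $A$ over the even intervals and outside $A$ over the odd ones. If every $I_i$ contained a correctly classified point, $f$ would have at least $j$ zeros. So one interval is misclassified entirely. Integrating over the curves gives $\mathcal E(f)\ge cn^{-b/2}j^{-2}\ge n^{-b}$. ∎

**Proof of Proposition 3.4:** Choose $u\in C_c^\infty(\mathbb R^d)$ with $\chi_Au\ge\min\{|\rho|,c\}$ on $X$. Let $u_\sigma$ be obtained by restricting the Fourier transform of $u$ to the ball of radius $\sigma$. Since this transform decays faster than every power, $\|u-u_\sigma\|_\infty\le n^{-2}/2$. Theorem 2.1 *ii)* and Plancherel's identity give $\|u_\sigma\|_\sigma^2\le c\sigma^d\le cn$.

With probability $1-O(1/n)$, no sample point is within $n^{-2}$ of $\Gamma$. Then $2n^2u_\sigma$ has zero empirical hinge loss and penalty at most $cn^{-2}$. Hence the solution $f$ satisfies $y_if(x_i)\ge1/2$ for all $i$.

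By Lemma 4.2 *i)*, $f$ is within $1/8$ of a function $q$ that is a polynomial of degree $\preceq1$ on each of $\lceil\sigma\rceil^d$ congruent subcubes of $X$. The sets $\{(x,y):yq(x)<1/4\}$, with $q$ ranging over this linear space, have VC dimension $\preceq\sigma^d$. By the VC bound for zero empirical error [16, Sec. 12.7], with probability $1-O(1/n)$ every such set that misses the sample has probability $\tilde O(\sigma^d/n)$. The set belonging to $f$ misses the sample and contains all errors of $f$. ∎

**Proof of Proposition 3.6:** Since $\varepsilon_\pm\in(0,1/2)$, we have
$$\mathcal R_{L,P}(f)-\mathcal R_{L,P}^*\ge c\int_X|f-\chi_A| .$$
Combining this with (1) and minimizing pointwise gives $a_\sigma(\lambda)\ge c\min\{1,\lambda\sigma^d\}$.

For the second term we may assume $\lambda\|f\|_\sigma^2\le1$. Parametrize the normal segment of half-length $c/\sigma$ through a point of $\Gamma$ by $[-1,1]$. Let $j\geq16$ be an integer of order $\log(e/\lambda)$, with a large constant factor. By the derivative bound in Lemma 4.2, $f$ is within $j^{-3}$ of a polynomial $q$ of degree less than $j$ on this segment.

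On one half of $[-1,1]$, the constant value of $\chi_A$ differs from $q(0)$ by at least $1$. By Markov's inequality, the integral of $|q-\chi_A|$ over this half is at least $1/(8j^2)$. The integral of $|f-\chi_A|$ is therefore at least $1/(16j^2)$. Integrating over $\Gamma$ gives $\int_X|f-\chi_A|\ge c/(\sigma j^2)$. ∎
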